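# Exact Approximation Rates for Monotone and Convex Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dugas et al. (2009) proved that positive sums of products of softplus and sigmoid units are universal for Lipschitz functions with non-negative mixed derivatives. With $n$ inputs, $c$ of them convex, and $H$ hidden units, their proof guarantees an error of order $H^{-1/n}$. We determine the order of the worst-case uniform error, logarithms included, for every pair $(c,n)\ne(2,2)$. For $n\ge3$ it is $H^{-1}$ if $c=n-1$, $H^{-1}(\ln H)^{n-c-1/2}$ if $c\le n-2$, and $H^{-2}(\ln H)^{2n-3/2}$ if $c=n$. The upper bounds need neither differentiability nor a Lipschitz condition. The lower bounds hold for smooth Lipschitz targets and allow arbitrary biases and slopes. For $(c,n)=(2,2)$ we find the power of $H$ but leave a logarithmic gap.

**Keywords:** neural networks, approximation rates, monotonicity, convexity, discrepancy

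## 1. Introduction

A shape-constrained architecture is useful only if it reaches a given accuracy with a moderate number of units. We study this question for the networks of Dugas et al. (2009),

$$
g(x)=e^{w_0}+\sum_{i=1}^H e^{w_i}\prod_{j=1}^c\zeta(b_{ij}+e^{v_{ij}}x_j)\prod_{j=c+1}^n h(b_{ij}+e^{v_{ij}}x_j),\tag{1}
$$

where $\zeta(s)=\ln(1+e^s)$ and $h=\zeta'$. Put $r_j=2$ for the *convex* inputs $j\le c$ and $r_j=1$ for the *monotone* inputs $j>c$. The main theorem of that paper says that these networks approximate, uniformly on compact sets, every Lipschitz function $f\in C^{n+c}$ with

$$
\partial_1^{m_1}\cdots\partial_n^{m_n}f\ge0\qquad(0\le m_j\le r_j).\tag{2}
$$

Its proof places a unit at every point of a grid, so accuracy $\epsilon$ costs on the order of $\epsilon^{-n}$ units.

We show that the true cost is $\epsilon^{-1}$ when $c<n$ and $\epsilon^{-1/2}$ when $c=n$, times a power of $\ln(1/\epsilon)$. We identify that power in all cases but one. Section 2 states the results and compares them with earlier work. Section 3 specializes them to option prices. The proofs are in Appendix A.

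## 2. Theory

Write $\Delta_jf(x)=f(x+se_j)-f(x)$ for a difference with step $s>0$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$.

**Definition 1** *The class $\mathcal F_{c,n}$ consists of the continuous functions $f:[0,2]^n\to[0,1]$ such that*

$$
\Delta_1^{m_1}\cdots\Delta_n^{m_n}f\ge0\qquad(0\le m_j\le r_j)\tag{3}
$$

*for every step, wherever the left side is defined. Its **worst-case error** is*

$$
E_H(c,n)=\sup_{f\in\mathcal F_{c,n}}\ \inf_{g\text{ of the form }(1)}\ \sup_{x\in[0,1]^n}|f(x)-g(x)|.
$$

Condition (2) implies (3) by integration. The bound on the larger cube takes the place of a Lipschitz constant. Any compact domain can be moved into the unit cube, because (1) and (3) are preserved by translations and dilations.

Conditions of type (3) go back to Popoviciu; Ki and Guntuboyina (2025) give integral representations and statistical rates for a closely related class. Sampling from such a representation, in the manner of Barron (1993), leads to errors of order $H^{-1/2}$.

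The closest sharper results concern $c=0$ with thresholds in place of sigmoids. The problem is then to approximate a measure by $H$ atoms in star discrepancy.

- Aistleitner et al. (2018), using Nikolov (2017), obtained the upper bound $H^{-1}(\ln H)^{n-1/2}$. Maga (2026) settled the planar case, where the order is $H^{-1}\ln H$.
- For $n\ge3$, Ullrich (2026) proved the lower bound $H^{-1}(\ln H)^{n-1-o(1)}$. His bound also covers signed weights, which ours do not.
- Wei (2026), Wengiel (2026) and Lei (2026) showed that Nikolov's bound is sharp for colouring a *fixed* point set.

For higher smoothness, Neumayer et al. (2026) construct positive quadrature rules in Hilbert spaces, which corresponds here to mean-square error. We know of no earlier matching uniform bounds when $c\ge1$ and $n\ge2$. These cases are our main concern.

### 2.1 The Order of the Error

**Theorem 2** *For $H\ge2$,*

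$$
E_H(c,n)\asymp
\begin{cases}
H^{-1} & c=n-1,\\
H^{-1}(\ln H)^{n-c-1/2} & c\le n-2,\ n\ge3,\\
H^{-2}(\ln H)^{2n-3/2} & c=n\ge3,\\
H^{-2} & (c,n)=(1,1),\\
H^{-1}\ln H & (c,n)=(0,2).
\end{cases}
$$

*In the one remaining case, $H^{-2}\ln H\lesssim E_H(2,2)\lesssim H^{-2}(\ln H)^{5/2}$.*

When a monotone input is present, convex inputs therefore leave the order unchanged, with one exception. Adding a first convex input to exactly two monotone inputs multiplies the error by $\sqrt{\ln H}$. The univariate rates are the classical ones for free-knot splines. They and the case $c=0$ are included to complete the list.

### 2.2 Smooth Targets and Other Activations

Let $\partial^{\mathbf r}=\partial_1^{r_1}\cdots\partial_n^{r_n}$. Call $g\in C^{n+c}(\mathbb R^n)$ an *$H$-term unimodal model* if

$$
\partial^{\mathbf r}g(x)=\sum_{i=1}^H\prod_{j=1}^n\lambda_{ij}(x_j),
$$

where each $\lambda_{ij}$ is continuous, non-negative, non-decreasing up to some point and non-increasing after it. Since $\zeta''=h'$ is the logistic density, every network (1) is such a model.

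**Theorem 3** *For each $(c,n)$ and $H\ge2$ there is an $f\in C^\infty(\mathbb R^n)$ that satisfies (2) everywhere, is bounded by 1 and 1-Lipschitz on $[0,2]^n$, and has the following property. The uniform distance on $[0,1]^n$ from $f$ to every $H$-term unimodal model is at least a constant times the lower bound in Theorem 2.*

Thus the rates cannot be improved under the smoothness and Lipschitz hypotheses of Dugas et al. on the cube, nor by passing to other activations of the same shape.

## 3. Application to Call Option Prices

The option model of Dugas et al. has one convex input (moneyness) and one monotone input (maturity). By Theorem 2, on the order of $\epsilon^{-1}$ units are sufficient, and in the worst case necessary, whereas the grid uses $\epsilon^{-2}$. The order stays $\epsilon^{-1}$ if any fixed number of convex inputs is added.

Networks satisfy (3), and (3) is preserved by pointwise limits. The cross conditions therefore cannot be dropped for this architecture. As Dugas et al. observe, the Black–Scholes price does not satisfy all of them.

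## 4. Conclusions

We have replaced the universality theorem for softplus–sigmoid product networks by matching upper and lower bounds on their error, and removed its regularity assumptions. The power of $H$ does not deteriorate with the dimension. The logarithmic exponent for $(c,n)=(2,2)$ remains open; we only place it between $1$ and $5/2$.

## Appendix A. Proof of Theorems 2 and 3

### A.1 Outline of the Proof

Sections A.2 and A.3 prove the upper bounds. We start from a very fine grid and repeatedly remove a fixed fraction of the units, keeping all weights non-negative. Section A.4 constructs a pattern of knots that cannot be approximated well by a small part of itself. Section A.5 repeats this pattern periodically and shows that an accurate network is forced to use its knots. This needs $n\ge3$. Section A.6 proves the remaining lower bounds.

Put $(r,d)=(1,n-c)$ if $c<n$ and $(r,d)=(2,n)$ if $c=n$. The last $d$ inputs are those with the smallest $r_j$, and we call them *critical*. Define

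$$
\varepsilon_N=\begin{cases}N^{-r}&d=1,\\ N^{-r}(\ln 2N)^{r(d-1)+1/2}&d\ge2.\end{cases}
$$

Unless $n=d=2$, the claim is $E_H\asymp\varepsilon_H$. It suffices to treat large $H$.

Let $\kappa_1(x,t)=\mathbf 1\{t\le x\}$ and $\kappa_2(x,t)=(x-t)_+$. For a compactly supported signed measure $\sigma$, set

$$
K\sigma(x)=\int\prod_j\kappa_{r_j}(x_j,t_j)\,d\sigma(t),\qquad \|\sigma\|=\sup_{x\in[0,2]^n}|K\sigma(x)|.
$$

For $t\in[0,1]$ we have

$$
1=\kappa_1(1,t)=\kappa_2(2,t)-\kappa_2(1,t).\tag{4}
$$

Hence $|\int d\sigma|\le2^n\|\sigma\|$ for measures on $[0,1]^n$.

We use the following published results.

**(T1)** (Lovett and Meka, 2015, and compactness.) If $u_q\in\mathbb R^N$, $\lambda_q\ge0$ and $\sum_qe^{-\lambda_q^2/16}\le N/16$, then some $y\in[-1,1]^N$ has at least $N/2$ entries $\pm1$ and satisfies $|\langle u_q,y\rangle|\le\lambda_q|u_q|$ for all $q$.

**(T2)** (Banaszczyk, 2012.) If $V_1,\dots,V_N$ have Euclidean norm at most $1/5$ and a symmetric convex body has standard Gaussian measure at least $1-1/(2N)$, then for some signs $y_i$ all partial sums $\sum_{i\le m}y_iV_i$ lie in that body.

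**(T3)** Let $Y$ be a centred Gaussian vector and $B,B'$ closed symmetric convex sets. Then $P(Y+y\in B)\le P(Y\in B)$ for all $y$, so increasing the covariance can only decrease $P(Y\in B)$ (Anderson, 1955). Also $P(Y\in B\cap B')\ge P(Y\in B)P(Y\in B')$ (Royen, 2014).

### A.2 Upper Bound for Thresholds and Positive Parts

**Lemma 4** *Let $N$ be large, $t_1,\dots,t_N\in[0,1]^n$ and $a_1,\dots,a_N\in[0,1]$. Some $y\in[-1,1]^N$ with at least $N/2$ entries $\pm1$ satisfies $\|\sum_iy_ia_i\delta_{t_i}\|\lesssim N\varepsilon_N$.*

**Proof** Let $\Lambda_I$ be the tent of height one on a dyadic subinterval $I$ of $[0,2]$. The Faber–Schauder expansion reads

$$
(x-t)_+=\tfrac12x(2-t)-\tfrac14\sum_I|I|\Lambda_I(x)\Lambda_I(t).
$$

Taking products, and writing $|k|=\sum k_j$, gives

$$
\prod_{j\le c}(x_j-t_j)_+=\sum_{k\in\mathbb N_0^c}2^{-|k|}\sum_{R\in\mathcal R_k}u_R(x)v_R(t).\tag{5}
$$

Here $\#\mathcal R_k\asymp2^{|k|}$, $|u_R|\le2^c$ and $|v_R|\le1$. For fixed $k$, at most one $u_R$ and at most one $v_R$ is non-zero at any point.

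If we impose at most $N/2$ homogeneous linear equations on $y\in[-1,1]^N$, every vertex of the resulting polytope has at least $N/2$ entries $\pm1$. This suffices for the first two cases.

*Case $c=n=1$.* Split the sorted points into at most $N/4$ consecutive groups, each with at most 16 points and diameter at most $16/N$. Impose $\sum y_ia_i=\sum y_ia_it_i=0$ on each group. For a given $x$, only a group with points strictly on both sides of $x$ contributes. There is at most one, and it contributes $O(1/N)$.

*Case $c=n-1$.* For each $k$ and $R\in\mathcal R_k$, list the indices with $v_R(t_i)\ne0$ in increasing order of $t_{in}$. Cut the list into full blocks of length $b_k=\lceil C2^{|k|/2}\rceil$ and a remainder. Impose $\sum y_ia_iv_R(t_i)=0$ on each full block. There are at most $\sum_kN/b_k\le N/2$ equations if $C$ is large. The condition $t_{in}\le x_n$ selects an initial segment of each list, in which all but fewer than $b_k$ terms cancel. By (5), the norm is at most $2^c\sum_k2^{-|k|}b_k\lesssim1$.

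In the other two cases, restrict the convex coordinates of $x$ to multiples of $N^{-2}$. This changes the norm by $O(1/N)$. Each monotone coordinate selects one of at most $N+1$ sets of points, so only $N^{O(1)}$ values of $x$ matter.

*Case $c\le n-2$.* We follow Nikolov (2017). In a monotone coordinate, $\{i:t_{ij}\le x_j\}$ is a disjoint union of $O(\ln N)$ dyadic blocks of ranks, and each index lies in $O(\ln N)$ such blocks. Thus $\kappa_1(x_j,t_{ij})$ is an inner product of a vector depending on $x_j$ and a vector depending on $i$, both of norm $O(\sqrt{\ln N})$. The product (5) is the inner product of the bounded vectors $(2^{-|k|/2}u_R(x))$ and $(2^{-|k|/2}v_R(t_i))$. Taking tensor products,

$$
a_i\prod_{j<n}\kappa_{r_j}(x_j,t_{ij})=\langle U_x,V_i\rangle,\qquad |V_i|\le\tfrac15,\quad |U_x|\lesssim(\ln N)^{d-1}.
$$

Order the points by $t_{in}$. In the span of the $V_i$, apply (T2) to the set $\{w:\max_x|\langle U_x,w\rangle|\le C(\ln N)^{d-1/2}\}$, intersected with a large ball. A union bound shows that its Gaussian measure is large enough.

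*Case $c=n\ge2$.* Take the largest $\ell$ with $\sum_{|k|\le\ell}\#\mathcal R_k\le N/64$, so that $2^\ell\asymp N/(\ln N)^{n-1}$. Impose $\sum_iy_ia_iv_R(t_i)=0$ for all these $R$. The rest of (5) is $\langle U_x,V_t\rangle$, where

$$
|U_x|^2,\ |V_t|^2\le\Gamma:=4^n\sum_{|k|>\ell}2^{-|k|}\asymp(\ln N)^{2n-2}/N.
$$

The operator $y\mapsto\sum y_ia_iV_{t_i}$ has squared Hilbert–Schmidt norm at most $N\Gamma$. Hence at most $N/64$ of its singular values exceed $8\sqrt\Gamma$. Require $y$ to be orthogonal to the corresponding singular vectors.

We now have a subspace of codimension at most $N/32$ on which each functional $y\mapsto K(\sum y_ia_i\delta_{t_i})(x)$ has norm at most $8\Gamma$. Apply (T1), with $\lambda=0$ for the equations of the subspace and $\lambda=C\sqrt{\ln N}$ for the functionals projected onto it. The resulting norm is $O(\Gamma\sqrt{\ln N})=O(N\varepsilon_N)$. $\square$

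The iteration below is a standard use of partial colourings; compare Matoušek (1996).

**Proposition 5** *Let $\mu\ge0$ be finitely supported in $[0,1]^n$, with mass $b$, and let $N\ge1$. Some $\nu\ge0$ of mass $b$, carried by at most $N$ atoms of $\mu$, satisfies $\|\mu-\nu\|\lesssim b\,\varepsilon_N$.*

**Proof** We may assume that $b=1$ and $N$ is large. Suppose there are $M>N$ atoms. The lightest $\lceil M/2\rceil$ have weights $w_i\le2/M$. Apply Lemma 4 to them with $a_i=Mw_i/2$. After replacing $y$ by $-y$ if necessary, at least $M/8$ entries equal $-1$.

Changing $w_i$ to $w_i(1+y_i)$ removes these atoms at cost $O(\varepsilon_M)$. By (4), rescaling to mass one costs another $O(\varepsilon_M)$. Repeat until at most $N$ atoms remain. The values of $M$ decrease geometrically, so the costs sum to $O(\varepsilon_N)$. $\square$

For $(c,n)=(0,2)$ one does better by moving the atoms. The next result is due to Maga (2026); we include a short proof.

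**Proposition 6** *Let $(c,n)=(0,2)$, and let $\mu\ge0$ be finitely supported in $[0,1]^2$, with mass $2^\ell$. Some sum $\nu$ of $2^\ell$ unit atoms in $[0,1]^2$ satisfies $\|\mu-\nu\|\le(\ell+3)/2$.*

**Proof** Represent a measure as the image of Lebesgue measure on an interval $(0,b]$ under $s\mapsto(X(s),Y(s))$, with $X$ non-decreasing. If $A$ is its first marginal distribution function, then $K\mu(x,y)=|\{s\le A(x):Y(s)\le y\}|$. By changing $X$ we can replace $A$ with any $B$ of the same mass. This preserves the second marginal and changes $K\mu(x,y)$ by an amount between $0$ and $B(x)-A(x)$.

First replace $A$ by $\lfloor A+1/2\rfloor$, at cost $1/2$. For integer-valued $A$ we prove the bound $1+\ell/2$ by induction, preserving the first marginal and staying within the vertical range of the support. The case $\ell=0$ is clear.

Split $\mu$ into parts $\mu^-$ and $\mu^+$ of equal mass, supported in $y\le q$ and $y\ge q$. Replace their first marginals by $\lfloor A^-+1/2\rfloor$ and $\lceil A^+-1/2\rceil$. These are non-decreasing and sum to $A$. The two changes have opposite signs, so together they cost at most $1/2$. Now apply the induction hypothesis to each part. The error of the lower part vanishes for $y\ge q$, and that of the upper part vanishes for $y<q$. $\square$

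### A.3 Upper Bound for Softplus and Sigmoid Units

Let $f\in\mathcal F_{c,n}$. Like Dugas et al., we first interpolate on a grid, here of step $1/M$ in $[0,2]^n$. In a monotone and a convex coordinate we use, respectively,

$$
u\mapsto u(0)\kappa_1(x,0)+\sum_{i=1}^{2M}\Delta u\big(\tfrac{i-1}M\big)\kappa_1\big(x,\tfrac iM\big),
$$

$$
u\mapsto u(0)+M\Delta u(0)\kappa_2(x,0)+M\sum_{i=1}^{2M-1}\Delta^2u\big(\tfrac{i-1}M\big)\kappa_2\big(x,\tfrac iM\big).
$$

These are the piecewise constant and piecewise linear interpolants. Their tensor product converges uniformly to $f$ as $M\to\infty$, and its coefficients are non-negative by (3). Terms with a knot larger than 1 vanish on $[0,1]^n$, and we discard them. Evaluation at $(2,\dots,2)$ shows that the remaining coefficients sum to at most 1.

Group the terms by the set of convex coordinates in which their factor is constant. Each of the $2^c$ groups is a constant, or is $K\mu$ for a pair $(c-s,n-s)$ whose rate is $O(\varepsilon_N)$. Apply Proposition 5 to each group with $N=\lfloor H/2^c\rfloor$. For large $M$ we obtain a sum $g_0$ of at most $H$ products within $O(\varepsilon_H)$ of $f$ on $[0,1]^n$. For $(c,n)=(0,2)$, Proposition 6 gives $O(H^{-1}\ln H)$ instead.

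Replace each threshold $\kappa_1(x_j,t)$ by $h(A(x_j-t)+\sqrt A)$. The result is $\mathbb E g_0(x+\xi)$, where $\xi_j=0$ in convex coordinates and $\xi_j=A^{-1/2}+L_j/A$ in monotone ones, with $L_j$ independent logistic variables. With probability tending to one as $A\to\infty$, all $\xi_j$ lie in $[0,2A^{-1/2}]$. Moreover, $g_0$ is bounded in the monotone coordinates and is unchanged when they are truncated at 1. Since $f$ is uniformly continuous, the error increases by $o(1)$.

Finally, $(x-t)_+$ and $1$ are the uniform limits on $[0,1]$ of $\zeta(A(x-t))/A$ and $\zeta(x/A)/\ln2$. Let $e^{w_0}$ and the weights of unused units tend to zero. This proves all upper bounds in Theorem 2.

### A.4 Lower Bound for Fixed Knots

In this section there are $d\ge2$ coordinates, all of order $r$. The next lemma uses the exponential average of Bilyk et al. (2026), and the correlation estimate that follows it is a Fourier version of theirs. We bound the lower tail by the usual tangent-plane argument from Gaussian concentration.

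**Lemma 7** *Let $Y_1,\dots,Y_M$ be centred jointly Gaussian variables with unit variances and correlations $\rho_{ab}$. Suppose that $\tau\ge6$, $M^{-2}\sum_{a,b}\rho_{ab}^2e^{\tau|\rho_{ab}|}\le\beta$ and $\tau^2\beta\le1/8$. Then*

$$
P\big(\max_a|Y_a|\le\sqrt\tau/4\big)\le e^{-1/(2048\beta)}.
$$

**Proof** Write $Y_a=\langle u_a,\gamma\rangle$ with $\gamma$ standard Gaussian, and put $U(\gamma)=e^{-\tau/2}M^{-1}\sum_a\cosh(\sqrt\tau Y_a)$. Then $\mathbb EU=1$ and

$$
\operatorname{Var}U=M^{-2}\sum_{a,b}(\cosh\tau\rho_{ab}-1)\le\tfrac12\tau^2\beta,\qquad
\mathbb E|\nabla U|^2=\tau M^{-2}\sum_{a,b}\rho_{ab}\sinh\tau\rho_{ab}\le\tau^2\beta.
$$

By the inequalities of Chebyshev and Markov, there is a set $A$ of probability at least $1/2$ on which $U\ge1/2$ and $|\nabla\ln U|\le4\tau\sqrt\beta$. On the event in the statement, $\ln U\le-\tau/4$. Since $\ln U$ is convex, the distance from this event to $A$ is at least

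$$
\frac{\tau/4-\ln2}{4\tau\sqrt\beta}\ge\frac1{32\sqrt\beta}.
$$

By Gaussian isoperimetry, the points at distance at least $s$ from $A$ have probability at most $e^{-s^2/2}$. $\square$

Let $Q$ be the union of the sets $\mathbb Z^d\cap\prod_j[2^{s_j},2^{s_j+1})$ over $s\in\mathbb N_0^d$ with $|s|=\ell$. There are $L\asymp\ell^{d-1}$ such $s$, and $D:=\#Q=2^\ell L$. Put $\rho(x)=D^{-1}\sum_{k\in Q}\cos(2\pi k\cdot x)$.

**Lemma 8** *There is a constant $a_0\in(0,1/2]$ such that $\int_{[0,1]^d}\rho^2e^{a_0\ell|\rho|}\lesssim1/D$ for all $\ell\ge1$.*

**Proof** Define $u_j\in\mathbb N_0$ by $2^{-u_j-1}<2\operatorname{dist}(x_j,\mathbb Z)\le2^{-u_j}$. Put $q=|u|-\ell$ and $q_\pm=\max(\pm q,0)$. Summing geometric progressions gives

$$
L|\rho(x)|\lesssim\sum_{|s|=\ell}2^{-m(s)},\qquad m(s)=\sum_j(s_j-u_j)_+.
$$

We have $m(s)\ge q_-$ and $\sum_j|s_j-u_j|=2m(s)+q$. So $O((1+2m+q)^{d-1})$ vectors $s$ have $m(s)=m$, and

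$$
|\rho(x)|\lesssim L^{-1}2^{-q_-}(1+|q|)^{d-1}.
$$

As $|\rho|\le1$, it follows that $|\rho|\le|\rho|^{1/(d-1)}\lesssim(1+q_+)/\ell$. Choose $a_0$ so that $a_0\ell|\rho|\le(1+q_+)/2$. The points with a given $q$ have measure $O(L(1+|q|)^{d-1}2^{-\ell-q})$. The integral is therefore at most a constant times

$$
D^{-1}\sum_{q\in\mathbb Z}(1+|q|)^{3d}\,4^{-q_-}2^{-q}e^{q_+/2},
$$

and this series converges. $\square$

For $r=1$ and random points, an estimate like the next one appears in Lei (2026). We use a lattice rule with a random generator, a device of Korobov, which treats both orders together.

**Lemma 9** *There is a constant $a>0$ with the following property. For every large prime $N$ there are points $p_0,\dots,p_{N-1}$, each coordinate of which runs through $\{0,1/N,\dots,1-1/N\}$, such that*

$$
P\Big(\Big\|\sum_i\gamma_i\delta_{p_i}\Big\|\le aN\varepsilon_N\Big)\le e^{-aN}
$$

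*for independent standard Gaussian variables $\gamma_i$.*

**Proof** Let $\theta>0$ be small, and take the largest $\ell$ with $D\le\theta N$. For large $N$ we have $D\ge\theta N/4$ and $\ell\ge\ln N$. Until $\theta$ is fixed, constants do not depend on it. Frequencies range over $(\mathbb Z\setminus\{0\})^d$. Write $\omega(k)=\prod_jk_j$ and $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$. On $Q$ we have $2^\ell\le\omega<2^{\ell+d}$.

*Choice of the points.* For $z$ uniform in $(\mathbb Z/N\mathbb Z)^d$ and $k\in Q$, put

$$
\alpha(k)=\sum_{k'\ne k,\ k'\cdot z\equiv k\cdot z}|\omega(k)/\omega(k')|^{2r},
$$

with congruences modulo $N$. The $k'$ congruent to $k$ in every coordinate contribute $O((2^\ell/N)^2)$. Every other $k'$ occurs in the sum with probability $1/N$. Among these, $O(D)$ have $|\omega(k')|<2^{\ell+d}$, and the values $|\omega(k)/\omega(k')|^{2r}$ of the others sum to $O(D)$. Hence $\mathbb E\min(1,\alpha(k))\lesssim\theta$. By Markov's inequality we can fix $z$, with no zero coordinate, such that

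$$
\sum_{k\in Q}\min(1,\alpha(k))\lesssim\theta D.\tag{6}
$$

Let $p_i=iz/N$ modulo 1.

*A periodic field.* The function $b(u)=\sum_{k\ne0}k^{-r}\mathrm e(ku)$ is almost everywhere a constant multiple of the periodic Bernoulli polynomial $B_r(\{u\})$. For $x,t\in[0,1)$,

$$
B_r(\{x-t\})=B_r(x-t+1)-r\kappa_r(x,t).
$$

Polynomials in $t$ of degree at most $r$ are spanned by $1$, $\kappa_r(1,t)$ and $\int_0^1\kappa_r(y,t)\,dy$. By (4), $b(x-t)$ is thus the integral of $\kappa_r(y,t)$ against a complex measure in $y\in[0,2]$, which depends on $x$ and has bounded total variation.

Let $\gamma'$ be an independent copy of $\gamma$, and put

$$
X(x)=N^{-1/2}\operatorname{Re}\sum_i(\gamma_i+\sqrt{-1}\,\gamma_i')\prod_jb(x_j-p_{ij}).
$$

Outside a fixed null set of $x$, which we discard,

$$
\sqrt N\,|X(x)|\lesssim\Big\|\sum\gamma_i\delta_{p_i}\Big\|+\Big\|\sum\gamma'_i\delta_{p_i}\Big\|.\tag{7}
$$

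The discrete Fourier transform is unitary. Hence $X=\operatorname{Re}\sum_{q\bmod N}\xi_qX_q$, where the real and imaginary parts of the $\xi_q$ are independent standard Gaussian variables and

$$
X_q(x)=\sum_{k\cdot z\equiv q}\omega(k)^{-r}\mathrm e(k\cdot x)\quad\text{in }L^2.
$$

*Comparison with a stationary field.* Call $k\in Q$ good if $\alpha(k)\le2^{-2rd}$. Distinct good frequencies have distinct residues $k\cdot z$. Put $F_k=\omega(k)^rX_{k\cdot z}$ for good $k$, and $F_k=0$ otherwise. With independent variables $\eta_k$ distributed like the $\xi_q$, let

$$
Z(x)=D^{-1/2}\operatorname{Re}\sum_{k\in Q}\eta_kF_k(x),\qquad
Y(x)=D^{-1/2}\operatorname{Re}\sum_{k\in Q}\eta_k\mathrm e(k\cdot x).
$$

The covariance of $X$ dominates that of $\Lambda Z$, where $\Lambda=2^{-r(\ell+d)}\sqrt D$. The field $Y$ has covariance $\rho(x-x')$. By Parseval's identity and (6), $\int\operatorname{Var}(Z-Y)\,dx\lesssim\theta$. So $\operatorname{Var}(Z-Y)\lesssim\theta$ on a set of measure at least $1/2$.

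Draw $N^2$ independent uniform points from that set, and let $\tau=a_0\ell$. By Lemma 8, the average of $\rho(x-x')^2e^{\tau|\rho(x-x')|}$ over all pairs of these points has expectation $O(1/D)+e^\tau/N^2=O(1/D)$. Fix points that attain this bound. All maxima below are taken over them.

By a union bound, $\max|Z-Y|\le C\sqrt{\theta\ln N}$ with probability at least $1/2$. Now fix $\theta$ so small that this bound is at most $\sqrt\tau/8$. Then (T3) and Lemma 7 give

$$
P(\max|X|\le\Lambda\sqrt\tau/8)\le P(\max|Z|\le\sqrt\tau/8)\le2P(\max|Y|\le\sqrt\tau/4)\le2e^{-D/C}.
$$

Finally, $D\asymp N$ and $2^\ell\asymp N/(\ln N)^{d-1}$, so $\sqrt N\Lambda\sqrt\tau\asymp N\varepsilon_N$. By (7), for small $a$ the square of the probability in the statement is at most $2e^{-D/C}$. Decreasing $a$ if necessary completes the proof. $\square$

**Proposition 10** *There is a constant $\eta>0$ such that, for the points of Lemma 9, some $\mu_0=\sum w_i\delta_{p_i}$ with $0\le w_i\le1/N$ satisfies $\|\mu_0-\nu\|\gtrsim\varepsilon_N$ for every $\nu\ge0$ carried by at most $\eta N$ of these points.*

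**Proof** Identify measures with their weight vectors. Choose $A$ with $P(|\gamma_0|\le A)\ge e^{-a/2}$, and put $\varrho=a\varepsilon_N/(2A)$. The vector with entries $(A+\gamma_i)/(2AN)$ lies in $[0,1/N]^N$ with probability at least $e^{-aN/2}$. By Lemma 9 and (T3), it lies in any given ball of radius $\varrho$ with probability at most $e^{-aN}$. So $e^{aN/4}$ such balls cannot cover this cube.

By (4), any $\nu$ within $\varrho/2$ of the cube has mass at most 2. It is therefore enough to cover the admissible $\nu$ of mass at most 2 by $e^{aN/4}$ balls of radius $\varrho/2$.

Let $\eta<1/2$, and let $s_0\in[\eta N,2\eta N)$ be a power of two. Put $s_j=2^{-j}s_0$, $b_0=2$, and $b_j=\eta^38^{-j}$ for $j\ge1$. Start with $\nu_0=\nu$. Given $\nu_j$, with at most $s_j$ atoms and mass at most $b_j$, round its weights down to multiples of $b_{j+1}/s_j$ and call the result $\nu_j'$. The remainder has mass at most $b_{j+1}$. Reduce it by Proposition 5 to a measure $\nu_{j+1}$ with at most $s_{j+1}$ atoms; when $s_j=1$, discard it and stop. Since $\varepsilon_s\le(N/s)^2\varepsilon_N$ for $s\le N$,

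$$
\Big\|\nu-\sum_j\nu_j'\Big\|\lesssim\sum_jb_{j+1}\varepsilon_{s_j}\lesssim\eta\,\varepsilon_N.
$$

The measure $\nu_j'$ is specified by $s_j$ locations and $s_j$ non-negative integers with sum at most $16\eta^{-3}s_j$. This leaves at most $(C2^j\eta^{-4})^{s_j}$ possibilities. Their product over $j$ is at most $\exp(C'\eta\ln(1/\eta)N)$. A small $\eta$ gives the required cover. $\square$

### A.5 Lower Bound for Free Biases and Slopes

Let $n\ge3$ and $d\ge2$. Suppose that $f=K\mu$, where $\mu$ has a smooth, non-negative, compactly supported density. Then $f$ is smooth and satisfies (2). For an $H$-term unimodal model $g$, let $\nu$ be the measure with density $\partial^{\mathbf r}g$. If $|f-g|\le\epsilon$ on a box $\Omega$, integration by parts gives

$$
\Big|\int\varphi\,d(\mu-\nu)\Big|\le\epsilon\,\|\partial^{\mathbf r}\varphi\|_{\mathrm{TV}}\tag{8}
$$

for every bounded $\varphi$ supported in $\Omega$ whose derivative $\partial^{\mathbf r}\varphi$ is a finite measure. Unimodal models are preserved by increasing affine changes of each coordinate, so we may choose $\Omega$ freely and rescale at the end.

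**The target.** Choose a prime $N$ between $\frac12H^{1/(16d)}$ and $H^{1/(16d)}$, and put

$$
G=\big\lceil(3\cdot2^nH/(\eta N))^{1/d}\big\rceil.
$$

Then $G\ge N^{15}$ and $NG^d\asymp H$. Place the points $p_i$ of Proposition 10 in the critical coordinates, and give $p_i$ the value $i/N$ in every other coordinate. Any one coordinate of $p_i$ now determines $i$.

Let $G_j=G$ for critical $j$ and $G_j=1$ otherwise. The $G^d$ cells $4m+[-1,3)^n$, with integers $0\le m_j<G_j$, tile a box $\Omega_0$ inside $\Omega=\prod_j[-2,4G_j]$. Put $\delta=1/(8N)$ if $r=1$ and $\delta=N^{-3}$ if $r=2$. Let $\mu$ be the convolution of $\sum_{m,i}w_i\delta_{4m+p_i}$ with a product of smooth probability densities, each supported in $[-\delta,\delta]$ and bounded by $1/\delta$.

We show that $\epsilon\gtrsim\varepsilon_N$, and may assume $\epsilon\le1$. Call the cubes $4m+p_i+[-2\delta,2\delta]^n$ *sites*, and let $S$ be their union.

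**Little mass lies outside the sites.** For $2\le j\le n$, choose a smooth function $\Phi_j:\mathbb R^2\to[0,1]$ as follows. It vanishes within sup-distance $\delta$ of the set $\{(p_{i1},p_{ij})\}_i+4\mathbb Z^2$, it equals 1 at distance at least $2\delta$ from that set, and its derivatives of order at most 4 are $O(\delta^{-4})$. If $t\in\Omega_0$ and $\Phi_j(t_1,t_j)<1$ for all $j$, then $t\in S$, because $t_1$ determines $i$.

Let $\chi_l$ be a smooth cutoff with bounded derivatives, equal to 1 on $[-1,4G_l-1]$ and supported in $[-2,4G_l]$. The function $\varphi_j(t)=\Phi_j(t_1,t_j)\prod_l\chi_l(t_l)$ is non-negative and vanishes on the support of $\mu$. The derivatives of $\chi_l$ are supported on two unit intervals, so

$$
\|\partial^{\mathbf r}\varphi_j\|_{\mathrm{TV}}\lesssim\delta^{-4}G_1G_j\le\delta^{-4}G^{d-1}.
$$

The last inequality is where $n\ge3$ is used: either $d=n\ge3$, or $G_1=1$ and $d\ge2$. Summing (8) over $j$ and using $\nu\ge0$ gives

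$$
\nu(\Omega_0\setminus S)\lesssim\delta^{-4}G^{d-1}\le N^{-3}G^d.\tag{9}
$$

**Each unit occupies few sites.** Consider one product $\prod_j\lambda_j(t_j)$ in the density of $\nu$. Mark a site if, for every $j$, the $j$th coordinate of its centre is within $6\delta$ of a fixed mode of $\lambda_j$. The centres lie in $N^{-1}\mathbb Z^n$ and $6\delta<1/N$, so at most $2^n$ sites are marked.

For an unmarked site $B$, some $\lambda_j$ is monotone within distance $6\delta$ of the centre's $j$th coordinate. The mass of this product on $B$ is then at most its mass on one of the translates $B\pm4\delta e_j$. As $8\delta\le1/N$, these translates lie in $\Omega_0\setminus S$ up to null sets. For a fixed $j$ and sign they are disjoint. So the mass of the product on unmarked sites is at most $2n$ times its mass on $\Omega_0\setminus S$.

Sum over the $H$ products and use (9). On $\Omega_0$ we obtain $\nu=\nu'+\nu''$, where $\nu'\ge0$ is carried by at most $2^nH$ sites and $\nu''\ge0$ has mass $O(N^{-3}G^d)$. By Markov's inequality, some cell contains at most $3\cdot2^nH/G^d\le\eta N$ of these sites and has $\nu''$-mass $O(N^{-3})$. Translate this cell to $[-1,3)^n$.

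**Reduction to one cell.** Fix a smooth cutoff $\chi$, equal to 1 on $[-1/2,5/2]$ and supported in $(-1,3)$. Applying (8) to $\prod_l\chi(t_l)$ shows that $\nu'$ has mass $O(1)$ in the cell. Move its mass on each site of the cell to the centre of that site, and project onto the critical coordinates. This gives a measure $\nu_0\ge0$ on at most $\eta N$ of the points of Proposition 10.

For $x\in[0,2]^d$, apply (8) to

$$
\varphi_x(t)=\prod_{j\text{ critical}}\kappa_r(x_j,t_j)\prod_{l=1}^n\chi(t_l),\qquad\|\partial^{\mathbf r}\varphi_x\|_{\mathrm{TV}}\lesssim1.
$$

If $r=2$, then $\varphi_x$ is $O(1)$-Lipschitz, and moving the masses of $\mu$ and $\nu'$ to the centres changes the integral by $O(N^{-3})$. If $r=1$, then $\|\mu_0-\nu_0\|$ is attained at an $x$ whose coordinates are odd multiples of $1/(2N)$, and for such $x$ the function $\varphi_x$ is constant on each site. In both cases,

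$$
\varepsilon_N\lesssim\|\mu_0-\nu_0\|\lesssim\epsilon+N^{-3}.
$$

Since $N^{-3}=o(\varepsilon_N)$, we conclude that $\epsilon\gtrsim\varepsilon_N$.

**Normalization.** On the doubled box $\prod_j[-2,8G_j+2]$ we have

$$
f\lesssim G^d\prod_{j\le c}G_j=G^{rd},\qquad G_j\,\partial_jf\lesssim G^{rd}.
$$

For convex $j$, the second bound holds because differentiation removes a factor of size $O(G_j)$. For monotone $j$, it holds because $r=1$ and the $j$th marginal density of $\mu$ is at most $G^{d-1}/(N\delta)=8G^{d-1}$.

Map $[0,1]^n$ affinely onto $\Omega$ and divide $f$ by $CG^{rd}$. The new target is bounded by 1 and 1-Lipschitz on $[0,2]^n$. Its distance from every $H$-term unimodal model is at least a constant times

$$
G^{-rd}\varepsilon_N=(NG^d)^{-r}(\ln2N)^{r(d-1)+1/2}\asymp\varepsilon_H.
$$

This proves Theorem 3 for $n\ge3$ and $d\ge2$.

### A.6 The Remaining Lower Bounds

First let $n=d\in\{1,2\}$. We keep the notation $f=K\mu$, $g$, $\nu$ and $\epsilon\le1$, now with $\Omega=[-1,2]^n$. The measure $\mu$ will be a smooth probability measure on $[0,1]^n$ with bounded marginal densities, so normalizing $f$ costs only a constant. Applying (8) to a cutoff gives $\nu([0,1]^n)\lesssim1$.

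Let $\psi$ take the values $1,-1,-1,1,-1,1,1,-1$ on the eighths of $[0,1)$ and vanish elsewhere. It is orthogonal to quadratic polynomials. Its $r$-fold primitive $\phi$ is therefore supported in $[0,1]$ and has mean zero. Also $\phi\ge1/512$ on $J=[1/16,1/8]$. For a dyadic box $R$, let $\psi_R$ and $\phi_R$ be the tensor powers of $\psi$ and $\phi$, transported affinely to $R$. Then

$$
\int(f-g)\psi_R=\pm|R|^r\int\phi_R\,d(\mu-\nu).\tag{10}
$$

**A model has few large coefficients.** Let $\lambda\ge0$ be unimodal on $[0,1]$, with integral $w$. Number the intervals $I$ of a uniform dyadic partition by their signed distance $i$ from one containing a mode. For $|i|\ge2$, the values of $\lambda$ on the $i$th interval are at most $w/((|i|-1)|I|)$. Since $\phi$ has mean zero, $|\int\phi_I\lambda|\lesssim|I|\operatorname{osc}_I\lambda$.

The oscillations telescope, so for $j\ge1$ the numbers $|\int\phi_I\lambda|$ with $2^j\le|i|<2^{j+1}$ sum to $O(2^{-j}w)$. Each of the three central ones is $O(w)$. Hölder's inequality now gives $\sum_I|\int\phi_I\lambda|^{2/3}\lesssim w^{2/3}$.

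Multiply over coordinates and sum over the $H$ products, whose masses $W_i$ on $[0,1]^n$ have bounded sum. For any partition into dyadic boxes of one shape,

$$
\sum_R\Big|\int\phi_R\,d\nu\Big|^{2/3}\lesssim\sum_{i=1}^HW_i^{2/3}\lesssim H^{1/3}.\tag{11}
$$

**The target has many.** Let $N=2^\ell$. If $n=1$, put a bump of mass $1/N$ in the affine copy of $J$ in each dyadic interval of length $1/N$. If $n=2$, put a bump of mass $1/N$ in each square of side $1/N$ whose lower left corner is a Hammersley point $(0.b_1\dots b_\ell,\ 0.b_\ell\dots b_1)$, written in binary. Using rescaled copies of one smooth bump keeps the marginal densities bounded.

For $n=2$ and $4\le k\le\ell-4$, each dyadic rectangle of size $2^{-k}\times2^{k-\ell}$ contains exactly one square. In a fraction $2^{-8}$ of the rectangles, that square lies in the copy of $J^2$, since this prescribes the digits $b_{k-3},\dots,b_{k+4}$.

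For each of these partitions, then, at least $2^{-8}N$ boxes have $\int\phi_R\,d\mu\ge a_1/N$, where $a_1=512^{-2}$. By (11), only $O(H^{1/3}N^{2/3})$ boxes have $|\int\phi_R\,d\nu|\ge a_1/(2N)$. Take $N\asymp H$ with $N/H$ large enough. By (10), suitable signs give a function $\Psi=\sum_R\pm\psi_R$ with

$$
\int(f-g)\Psi\gtrsim N^{-r}.\tag{12}
$$

For $n=1$ this proves $\epsilon\gtrsim H^{-r}$.

**Two inputs.** We use the Riesz product method of Halász (1981). Let $\Psi_k$ satisfy (12) for the shape $2^{-k}\times2^{k-\ell}$, where $k$ runs through the multiples of 3 in $[4,\ell-4]$.

Consider a product of distinct $\Psi$'s with smallest index $k$ and largest index $k+3j$, where $j\ge1$. It equals $\sum_R\pm\psi_R$ over the rectangles of size $2^{-k-3j}\times2^{k-\ell}$, because in each coordinate all factors but the finest are constant on $R$. So it has mean zero, and by (10) its integral against $f-g$ is $O(N^{-r}8^{-j})$. There are at most $2^{j-1}$ such products for given $k$ and $j$.

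For $0<s<1$, the function $\Pi=\prod_k(1+s\Psi_k)$ is thus non-negative with integral 1 on the unit square. Hence

$$
2\epsilon\ge\int_{[0,1]^2}(f-g)(\Pi-1)\ge\ell N^{-r}(s/C-Cs^2).
$$

A small constant $s$ gives $\epsilon\gtrsim H^{-r}\ln H$. This covers $(c,n)=(0,2)$ and $(2,2)$.

**One monotone input.** Finally, let $c=n-1\ge1$. Take the univariate measure above, with $r=1$, in the last coordinate, and multiply it by fixed smooth probability densities on $[0,1]$ in the others. Let $\chi$ be a cutoff equal to 1 on $[0,1]$ and supported in $[-1,2]$. Integrate $f$ and $g$ against $\prod_{j<n}\chi''(x_j)$. This produces the univariate target and a univariate $H$-term unimodal model at distance $O(\epsilon)$ from it. Hence $\epsilon\gtrsim1/H$.

This completes the proof of Theorem 3. Its targets belong to $\mathcal F_{c,n}$, so the lower bounds of Theorem 2 follow. $\square$

## References

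C. Aistleitner, D. Bilyk, and A. Nikolov. Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer, 2018.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

W. Banaszczyk. On series of signed vectors and their rearrangements. *Random Structures & Algorithms*, 40:301–316, 2012.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

D. Bilyk, S. Neumayer, and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.

C. Dugas, Y. Bengio, F. Bélisle, C. Nadeau, and R. Garcia. Incorporating functional knowledge in neural networks. *Journal of Machine Learning Research*, 10:1239–1262, 2009.

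G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, volume 2. Academic Press, 1981.

D. Ki and A. Guntuboyina. Totally concave regression. arXiv:2501.04360, 2025.

Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

B. Maga. The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393, 2026.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63:1091–1113, 2017.

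T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

M. Ullrich. Discrepancy and numerical integration for the worst measure. arXiv:2611.37951, 2026.

Z. Wei. Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130, 2026.

N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998, 2026.
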